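# Sharp size bounds for permutation inference within the matrix completion method for causal panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects in causal panel data models are often tested by permuting the residuals of a matrix completion estimator. The available size bounds hold the number $m$ of treated cells fixed and decay with the square root of the estimation error. For symmetric shocks and stable estimators, we prove that the estimation error enters through its square and that $m$ enters through $\sqrt m$. We verify stability for the nuclear norm estimator with fixed effects and $l_1$-regularized covariates, without any condition on factor strength. In a panel of $N\ge T$ units and $T$ periods, the size distortion is at most $\sqrt m/T$ up to rank and logarithmic factors. A matching lower bound shows that the test tolerates about $T^2$ treated cells and can fail at that order.

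*Matrix completion; Permutation test; Panel data; Algorithmic stability*

## 1 Introduction

Matrix completion has become a standard way to impute counterfactual outcomes in panel data (Athey et al., 2021). Heiniger (2024) adds an $l_1$ penalty on the covariates and tests the sharp null of no effect with the permutation procedure of Chernozhukov, Wüthrich and Zhu (2021). Following their analysis, his main theorem bounds the size distortion by
$$|P[\hat p\le\alpha]-\alpha|\le C_m\Big(\big(\tfrac{m}{NT-m}\big)^{1/4}\log(NT)+\delta+\sqrt\delta+\gamma\Big).\tag{1}$$
Here $m$ is the number of treated cells, and the estimation error is at most $\delta$ with probability $1-\gamma$. This leaves three questions open:

1) The constant depends on $m$ in an unspecified way, while applications often have hundreds of treated cells. How many can the test tolerate?

2) In a square panel, $\delta$ is of order $T^{-1/2}$ at best, so (1) is no smaller than $T^{-1/4}$. What is the true order of the distortion?

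3) Pointwise accuracy of the regularized estimator is obtained from high-level conditions on its error. Which conditions on the design suffice?

Our main contribution answers all three for the unchanged estimator, statistic and p-value. Let $h$ bound the effect of one shock on any fitted value. For symmetric shocks with a smooth density, estimation contributes only $\sqrt m(\delta^2+h)$ to the distortion, up to logarithms (Theorem 1). For the regularized matrix completion estimator, both $\delta^2$ and $h$ are of order $1/T$ up to rank and logarithmic factors. The resulting rate $\sqrt m/T$ is sharp up to logarithms (Theorem 2). For fixed $m$, the rate thus improves from $T^{-1/4}$ to $T^{-1}$.

With iid shocks, these results cover every treatment pattern. With serially dependent shocks, they cover any number of units treated in a bounded number of periods, after a short untreated stretch. Some restriction of this kind is needed, because we show that (1) fails for moving block permutations with unrestricted patterns.

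As a second contribution, we improve the iid case of (1) without assuming symmetry, smoothness or stability (Theorem 3).

That symmetry turns a location error into a second-order error is known for conformal intervals around a single outcome (Lei et al., 2018; Zhai et al., 2026). Our setting differs in that the residuals are in-sample, the signal is neither exchangeable nor stationary, and the statistic sums a growing number of dependent residuals. Appendix A discusses related work and the origin of our tools.

Section 2 describes the model and the test. Section 3 states the results, Section 4 illustrates the role of the assumptions, and Section 5 concludes. Proofs are in Appendix B.

## 2 Permutation inference within matrix completion estimators

Let $N,T\ge2$, $n=NT$ and $\ell=\log n$. The set $\mathcal M$ of treated cells has size $1\le m\le n/2$. Under the null hypothesis, the outcome matrix is
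$$Y=L^*+XH^*Z+\sum_{k=1}^J\beta_k^*V_k+\Gamma^*\mathbf 1_T^\top+\mathbf 1_N\Delta^{*\top}+U.\tag{2}$$
The matrix $L^*$ has low rank. The covariates $X$, $Z$ and $V_k\in\mathbb R^{N\times T}$ vary by unit, by period and by cell, respectively. We condition on $\mathcal M$ and on all terms of (2) other than the shocks $U$. Treatment may therefore depend on the factors and covariates in any way.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the spectral (or Euclidean), Frobenius, nuclear, entrywise $l_1$ and entrywise maximum norms. Up to a rescaling of the penalties, the estimator of Heiniger (2024) minimizes
$$\tfrac12\Big\|Y-L-XHZ-\sum_k\beta_kV_k-\Gamma\mathbf 1_T^\top-\mathbf 1_N\Delta^\top\Big\|_F^2+\lambda_L\|L\|_*+\lambda_H\|H\|_1+\lambda_\beta\|\beta\|_1.\tag{3}$$
For this or any other estimator, $\Xi(u)$ denotes the fitted matrix minus the signal when the shock matrix equals $u$. The residuals are $\hat U=U-\Xi(U)$. Throughout, $K_0\ge1$ is a fixed constant.

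**Assumption 1 (Shock process).** *The rows of $U$ are independent, and one of the following holds.*

1. *The entries of $U$ are iid. We then set $w=1$, $\tau=0$ and $\tilde\delta=1/n$.*
2. *Each row is drawn from a stationary process with $\beta$-mixing coefficients $\beta_{\rm mix}(k)\le K_0e^{-k/K_0}$. Treatment occurs in at most $w$ distinct periods, none of them among the first $\tau=\lceil K_0\log(K_0n^{10})\rceil$. We then set $\tilde\delta=\ell/T$.*

**Definition 1 (Test statistic and p-value).** *In case 1, $\Pi$ consists of all permutations of the $n$ cells. In case 2, it consists of the $T$ cyclic time shifts, applied to all units at once. Put*
$$S(\hat U)=\frac1m\sum_{(i,t)\in\mathcal M}|\hat U_{it}|,\qquad \hat p=\frac1{|\Pi|}\sum_{\pi\in\Pi}\mathbf 1\{S(\hat U_\pi)\ge S(\hat U)\}.$$

## 3 Theoretical properties

**Assumption 2 (Symmetric, smooth shocks).** *Any $w$ or fewer shocks of one unit have a positive, twice continuously differentiable joint density $f$ with $f(-x)=f(x)$ and $\|\nabla^2f^{1/2}\|_{L^2}+\|\nabla f^{1/4}\|_{L^4}\le K_0$.*

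Gaussian, logistic and Student densities qualify. No moments are required.

**Assumption 3 (Accuracy and stability).** *There is a Borel set $G$ with $P[U\in G]\ge1-\gamma$ such that, for all $u,v\in G$,*
$$\|\Xi(u)\|_\infty\le\delta,\qquad\|\Xi(u)-\Xi(v)\|_\infty\le h\,d(u,v),$$
*where $d(u,v)$ counts the cells in which $u$ and $v$ differ.*

**Theorem 1 (Second-order validity of the p-value).** *Under Assumptions 1–3 and the null hypothesis, for every $\alpha\in[0,1]$,*
$$|P[\hat p\le\alpha]-\alpha|\le C\Big(\sqrt m\,\big(\delta^2\ell^{1/2}+h\ell^3\big)+\tilde\delta\Big)+\gamma,$$
*where $C$ depends only on $K_0$ and $w$.*

The estimator need not be unbiased. We next give primitive conditions under which (3) satisfies Assumption 3. The *leverage* of a subspace is the largest diagonal entry of its orthogonal projector. Because of the fixed effects, we may take each $V_k$ to have zero row and column sums. Let $I$ be the support of $\beta^*$, let $s=|I|$, and let $\mathsf G=[\langle V_k,V_l\rangle]_{kl}$ be the Gram matrix.

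**Assumption 4 (Design).** *We have $T\le N$, and the following hold.*

1. *The vector $\mathbf 1_N$ and the columns of $L^*$ and $X$ lie in a subspace $\mathcal A$ of leverage at most $r/N$. The vector $\mathbf 1_T$ and the rows of $L^*$ and $Z$ lie in a subspace $\mathcal B$ of leverage at most $r/T$.*
2. *$J\le n^{K_0}$, $s^2r\le T$, $\|V_k\|\le K_0\sqrt N$ and $\|V_k\|_\infty\le K_0\sqrt\ell$. The eigenvalues of $\mathsf G_{II}$ are at least $n/K_0$, and the rows of $\mathsf G_{I^cI}\mathsf G_{II}^{-1}$ have $l_1$ norm at most $1/2$.*
3. *Either the shocks are iid from a nondegenerate symmetric sub-Gaussian law, or the rows are iid from a centered stationary Gaussian process with absolutely summable autocovariances and positive spectral density.*
4. *$\lambda_H>0$, $\lambda_L=\Lambda\sqrt N$ and $\lambda_\beta=\Lambda'rN\sqrt\ell$, with constants $\Lambda\ge\Lambda_0$ and $\Lambda'\ge\Lambda_0\Lambda$. Here $\Lambda_0$ is sufficiently large in terms of $K_0$ and the shock law.*

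The singular values of $L^*$ and the matrix $H^*$ are unrestricted. The covariates $X$ and $Z$ may be collinear with the factors, and $J$ may exceed $n$. For iid shocks, $T\le N$ can be arranged by transposition. In the next two results, constants depend only on $K_0,w,\Lambda,\Lambda'$ and the shock law.

**Lemma 1.** *Under Assumption 4, there are $c,C>0$ such that, if $r\ell\le cT$, the estimator (3) satisfies Assumption 3 with*
$$\gamma=1/n,\qquad\delta=Cr\ell^4/\sqrt T,\qquad h=Cr\ell^5/T.$$

**Theorem 2 (Sharp rate for matrix completion).** *Let $\hat p$ be computed from the estimator (3) under the null hypothesis.*

*(a) Under Assumptions 1, 2 and 4,*
$$\sup_\alpha|P[\hat p\le\alpha]-\alpha|\le Cr^2\ell^9\,\frac{\sqrt m}{T}.$$

*(b) Let the shocks be iid standard normal, use all permutations, and fix any $\Lambda\ge\Lambda_0$. There is $c>0$ with the following property. Whenever $T\le N$ and $1\le m\le cT^2/\ell^6$, there are a design satisfying Assumption 4 with $r\le9\ell^3$ and a set of $m$ treated cells for which*
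$$\sup_\alpha\big(P[\hat p\le\alpha]-\alpha\big)\ge c\,\ell^3\,\frac{\sqrt m}{T}.$$

Over designs with $r\le9\ell^3$, the worst-case distortion is therefore $\sqrt m/T$ up to logarithms. This holds from a single treated cell up to $m\asymp T^2/\ell^6$, where the test over-rejects by a constant. In particular, a consistent estimator and a vanishing treated share do not ensure validity.

The last result uses only hypotheses behind the iid case of (1). As in the proof of Heiniger (2024), the shocks share one law and pointwise accuracy is required on the treated cells.

**Theorem 3 (Validity under consistency alone).** *Let Assumption 1.1 hold, and let $S(U)$ have a density bounded by $D$. Suppose that, with probability at least $1-\gamma$, $n^{-1}\|\Xi(U)\|_F^2\le\delta^2$ and $|\Xi_{it}(U)|\le\delta$ on $\mathcal M$. Then, under the null hypothesis and with an absolute constant $C$,*
$$\sup_\alpha|P[\hat p\le\alpha]-\alpha|\le C\Big(\frac mn\log\frac{en}m+D\delta+\frac{(D\delta)^{2/3}}{m^{1/3}}\Big)+\gamma.$$

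For fixed $m$ and $D$, this raises the exponents $1/4$ and $1/2$ in (1) to $1$ and $2/3$. If the shocks have a bounded density, then $D=O(\sqrt m)$ and the estimation terms are $O(\sqrt m\,\delta+\delta^{2/3})$.

## 4 Illustration

Two analytical examples show what the assumptions exclude.

*Accuracy without stability.* Take a zero signal and iid standard normal shocks. Fit $-\delta\operatorname{sgn}(Y_{it})$ on $\mathcal M$ and zero elsewhere, so that Assumption 3 holds with $h=2\delta$. Consider a permutation that replaces $k$ treated cells by controls. Its statistic is at least the observed one with probability $P[\zeta_k\le-k\delta]$, where $\zeta_k$ is a sum of $k$ differences of independent half-normal variables.

The variable $\zeta_k$ is symmetric and log-concave, with variance at most $k$. By unimodality and Chebyshev's inequality, the probability is at most $\frac12-c\min(1,\sqrt k\delta)$. Moreover, $k\ge m/4$ for all but a fraction $16/n$ of the permutations, by (B.2) below. Since
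$$\int_0^1\big(P[\hat p\le\alpha]-\alpha\big)\,d\alpha=\tfrac12-E\hat p,\tag{4}$$
the distortion is at least $c'\min(1,\sqrt m\,\delta)-16/n$. Hence the terms $\sqrt m\,h$ in Theorem 1 and $D\delta$ in Theorem 3 are necessary.

*Treatment at both ends of the sample.* Let $U_{it}=e_{it}+e_{i,t-1}/2$ with iid Gaussian innovations, let $\Xi=0$, and let $\mathcal M=\{(1,1),(1,T)\}$. The observed statistic averages two independent absolute shocks. Every nontrivial shift averages two adjacent, positively correlated ones. By the ergodic theorem, the permutation distribution converges to a law with a larger variance than that of $S(U)$. Thus $\hat p$ is not asymptotically uniform, although the right side of (1) tends to zero. The moving block case of (1) therefore needs a restriction on the pattern, such as the untreated initial stretch in Assumption 1.2.

## 5 Conclusion

For symmetric shocks, the permutation test based on regularized matrix completion has worst-case size distortion $\sqrt m/T$, up to rank and logarithmic factors. With few treated cells, it is much more accurate than earlier bounds indicate. With iid shocks in a square panel, it remains valid for any pattern whose treated share vanishes at a suitable polylogarithmic rate.

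Several limitations remain. The penalties are deterministic, so cross-validation is not covered. The parameter $r$ counts unit- and time-specific covariates and does not exploit sparsity of $H^*$. Under serial dependence, we use geometric $\beta$-mixing instead of strong mixing and keep the number of treated periods bounded. The powers of $r$ and $\ell$ have not been optimized.

## References

Agarwal, A., Choi, J. and Yuan, M. (2026). Flexible matrix estimation with side information. arXiv:2603.24833.

Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021). Matrix completion methods for causal panel data models. *JASA* 116.

Barber, R. F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *ALT*. arXiv:2510.02471.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

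Chen, Y., Chi, Y., Fan, J., Ma, C. and Yan, Y. (2020). Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* 30.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA* 116.

Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *ALT*.

Heiniger, S. (2024). Data-driven model selection within the matrix completion method for causal panel data models. arXiv:2402.01069.

Jiang, H., Barber, R. F., Pananjady, A. and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113.

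Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

Liu, Z. and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* 55.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

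Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

## Appendix A Background on permutation inference for causal panel data models

The closest results are those of Chernozhukov et al. (2021) and Heiniger (2024). The former also prove exactness for exchangeable residuals, and approximate validity for stable estimators on stationary data. Liu and Xu (2026) obtain finite-sample guarantees from prediction errors that are exchangeable across units. With a fixed heterogeneous signal, the residuals of (3) are in general neither exchangeable nor stationary.

For a single prediction, Barber and Pananjady (2026) bound the coverage loss of split conformal inference by the lag divided by the sample size, plus a mixing term. Our term $\ell/T$ has that order, and we discard nearby shifts in the spirit of their deletion argument. Liang and Barber (2023) and Jiang et al. (2026) use stability for conformal prediction with iid and stationary data. Entrywise bounds for nuclear norm estimators under a signal strength condition appear in Chen et al. (2020) and Agarwal et al. (2026).

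The proofs borrow several devices. Extending a function from a good set follows Combes (2015). The concentration step rests on Bousquet et al. (2020). Lemma 1 uses the witness construction of Wainwright (2009) and a Neumann series for eigenvectors as in Eldridge et al. (2018). The blocking step in Theorem 3 is Hoeffding's classical device, also used by Chernozhukov et al. (2021).

## Appendix B Proofs

### B.1 Additional notation

Cells are indexed by $j$, absolute values of arrays are entrywise, and constants $c,C$ may change between lines. Let $\mathcal R$ list all $m$-sets of cells in case 1, and the $T$ shifts of $\mathcal M$ in case 2. For an array $a$, put $\Sigma_A(a)=\sum_{j\in A}a_j$ and
$$p_A(a;y)=|\mathcal R|^{-1}\#\{R\in\mathcal R:\Sigma_R(a)\ge\Sigma_A(a)+y\}.$$
Write $p_A(a)=p_A(a;0)$, and write $p_A^-(a)$ for its version with strict inequality. Then $\hat p=p_{\mathcal M}(|\hat U|)$. Sorting the sums shows that, for $x\in[0,1]$,
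$$|\mathcal R|^{-1}\#\{A\in\mathcal R:p_A(a)\le x\}\le x\le|\mathcal R|^{-1}\#\{A\in\mathcal R:p_A^-(a)\le x\}.\tag{B.1}$$
In case 1, for $A\in\mathcal R$ and uniform $R$, the overlap $|A\cap R|$ has mean at most $m/2$ and variance at most $m^2/n$. Hence
$$|\mathcal R|^{-1}\#\{R:|A\setminus R|<m/4\}\le16/n.\tag{B.2}$$
Let $A^+$ consist of the cells within $\tau$ periods of a cell of $A$ in the same row. We use four known facts.

**(F1)** Total variation distance is at most the Hellinger distance $\|\sqrt f-\sqrt g\|_{L^2}$, whose square is subadditive over products.

**(F2)** (Rudelson and Vershynin, 2015, Theorem 1.2.) A sum of $k$ independent variables with densities bounded by $K$ has density at most $K\sqrt{2/k}$.

**(F3)** (Bousquet et al., 2020, Theorem 4.) Let $F_1,\dots,F_k$ be functions of independent $\xi_1,\dots,\xi_k$ with $E[F_q\mid\xi_q]=E[F_q\mid\xi_{-q}]=0$. Suppose that changing one variable other than $\xi_q$ changes $F_q$ by at most $b$. Then $\|\sum_qF_q\|_{L^p}\le12\sqrt2\,pkb\lceil\log_2k\rceil$ for $p\ge2$.

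**(F4)** (Yu, 1994.) The joint law of $k+1$ successive groups of one row, separated by at least $\tau$ periods, is within $k\beta_{\rm mix}(\tau)$ in total variation of the product of their laws. Applied to the joint law and to both marginals, this shows that $(U_A,U_{(A^+)^c})$ is within $4|A|n^{-10}$ of the product of its marginals. In case 1 the two are independent.

Finally, Assumption 2 and Hölder's inequality give $\|\nabla f^{1/2}\|_{L^2}\le2K_0$ and $\|\nabla f\|_{L^1}\le4K_0$. A sum of at most $w$ absolute shocks of one unit therefore has density at most $2\int\sup_{x_1}f\,dx_{-1}\le4K_0$.

### B.2 Proof of Theorem 1

We may assume $h>0$ and $G\ne\emptyset$. Replace $\Xi_j(u)$ by $\inf_{v\in G}\{\Xi_j(v)+h\,d(u,v)\}$, truncated to $[\inf_G\Xi_j,\sup_G\Xi_j]$. This function is universally measurable and agrees with $\Xi_j$ on $G$, so the replacement costs at most $\gamma$. Assumption 3 now holds for all $u,v$. Put $\omega=\sup_{u,v}\|\Xi(u)-\Xi(v)\|_\infty\le2\delta$.

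We compare $\mathcal M$ with one placebo set $\mathcal M'\in\mathcal R$ at a time. Let $B=(\mathcal M\cup\mathcal M')^+$. Let $U'$ be a conditionally independent copy of $U$ given $U_{B^c}$, and define
$$a=|U-\Xi(U)|,\qquad\tilde a=|U-\Xi(U')|.$$

**Lemma B.1 (Decoupling).** *Let $\eta=Cm\big(\delta\omega+(1+\tau)h\ell^2\big)$ with $C$ large enough. For every $R\in\mathcal R$, $P[|\Sigma_R(a)-\Sigma_R(\tilde a)|>\eta]\le Cn^{-3}$.*

**Lemma B.2 (Exchange).** *For all but a fraction $C\tilde\delta$ of the sets $\mathcal M'$, both orderings $(A,A')$ of $(\mathcal M,\mathcal M')$, all real $x$ and all $y>0$,*
$$P[p_A(\tilde a;y)\le x]\le P[p_{A'}(\tilde a;-y)\le x+C\tilde\delta]+C\big(\sqrt m\,\delta^2+y\sqrt{\ell/m}+1/n\big).$$
*In case 2, $y\sqrt{\ell/m}$ can be replaced by $y/\sqrt m$.*

We first deduce the theorem. By Lemma B.1 and Markov's inequality, the following holds outside an event of probability $C/n$: the bound $|\Sigma_R(a)-\Sigma_R(\tilde a)|\le\eta$ is valid for $\mathcal M$, for $\mathcal M'$, and for all but a fraction $1/n$ of $\mathcal R$. In that case
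$$p_A^-(a)\ge p_A(\tilde a;3\eta)-1/n,\qquad p_{A'}(a)\le p_{A'}(\tilde a;-3\eta)+1/n.$$
Put $\varepsilon=\sqrt m(\delta^2\ell^{1/2}+h\ell^3)+\tilde\delta$. Since $\tau\le C\ell$, Lemma B.2 with $y=3\eta$ gives
$$P[p_A^-(a)\le x]\le P[p_{A'}(a)\le x+C\tilde\delta]+C\varepsilon.$$
The array $a$ does not depend on $\mathcal M'$, so we may average over $\mathcal M'$ and apply (B.1). Taking $A=\mathcal M$ and $x=\alpha$ yields $P[\hat p\le\alpha]\le\alpha+C\varepsilon$. Taking $A'=\mathcal M$ and $x=\alpha-C\tilde\delta$ yields $P[\hat p\le\alpha]\ge\alpha-C\varepsilon$. It remains to prove the lemmas.

*Proof of Lemma B.1.* Put $g=\Xi(U)-\Xi(U')$ and $\epsilon_j=\operatorname{sgn}U_j$. We always have $|a_j-\tilde a_j|\le|g_j|$, and $a_j-\tilde a_j=-\epsilon_jg_j$ when $|U_j|>\delta$. Hence
$$|\Sigma_R(a)-\Sigma_R(\tilde a)|\le\Big|\sum_{j\in R}\epsilon_jg_j\Big|+2\|g\|_\infty\,\#\{j\in R:|U_j|\le\delta\}.\tag{B.3}$$
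The count is a sum of independent variables in $[0,w]$, with total mean at most $Cm\delta$. By Bernstein's inequality, it is at most $C(m\delta+\ell)$ with probability $1-n^{-3}$. Also, $\|g\|_\infty\le\min(\omega,h|B|)$ and $|B|\le2m(2\tau+1)$. The last term of (B.3) is then at most $Cm(\delta\omega+(1+\tau)h\ell)$.

For the first term, condition on the shocks outside $B\cup R^+$. Split $B\cup R^+$ into at most $3m$ blocks: single cells in case 1, and intersections with rows in case 2. The block variables $\xi_q=(U_j,U_j')_{j\in q}$ are conditionally independent. Changing one of them changes each $g_j$ by at most $h'=6w(2\tau+1)h$. Since $U$ and $U'$ have the same conditional law, $g$ has conditional mean zero.

Let $\bar\epsilon_j$ be the conditional mean of $\epsilon_j$. For $j\in q$, let $\bar g_j$ be $g_j$ with $\xi_q$ integrated out. The functions
$$F_q=\sum_{j\in R\cap q}(\epsilon_j-\bar\epsilon_j)\bar g_j$$
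satisfy (F3) with $b=2wh'$. Taking $p=3\ell$ gives $|\sum_qF_q|\le Cmh'\ell^2$ with probability $1-n^{-3}$. Moreover, $|g_j-\bar g_j|\le h'$, so
$$\Big|\sum_{j\in R}\epsilon_jg_j-\sum_qF_q\Big|\le2mh'+h|B|\sum_{j\in R}|\bar\epsilon_j|.$$
Symmetry and (F4) give $E|\bar\epsilon_j|=E[\epsilon_j\operatorname{sgn}\bar\epsilon_j]\le8n^{-10}$. The last sum is therefore at most one with probability $1-8n^{-9}$. ∎

The next lemma is the source of the quadratic dependence on $\delta$.

**Lemma B.3.** *If $\xi$ has a density $f$ as in Assumption 2 and $b$ is a fixed vector, the Hellinger distance between the laws of $|\xi-b|$ and $|\xi|$ is at most $C\|b\|^2$.*

*Proof.* Put $\phi=\sqrt f$ and $\phi_\pm=\phi(\cdot\pm b)$. By symmetry, $|\xi-b|$ is distributed as the absolute value of a vector with density $(\phi_+^2+\phi_-^2)/2$. Pointwise,
$$0\le\sqrt{(\phi_+^2+\phi_-^2)/2}-\frac{\phi_++\phi_-}2\le\frac{(\phi_+-\phi_-)^2}{4(\phi_++\phi_-)}\le\tfrac12\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2.$$
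By Taylor's formula and Minkowski's inequality, the right side has $L^2$ norm at most $2K_0^2\|b\|^2$, and $\|(\phi_++\phi_-)/2-\phi\|_{L^2}\le K_0\|b\|^2/2$. Taking absolute values cannot increase the Hellinger distance. ∎

*Proof of Lemma B.2 for iid permutations.* Condition on $U'$, which is independent of $U_B$. Let $z$ equal $|U|$ on $B$ and $\tilde a$ elsewhere. By Lemma B.3 and (F1), the laws of $z$ and $\tilde a$ are within $C\sqrt m\,\delta^2$. A permutation of $B$ that maps $A$ to $A'$ preserves both the law of $z$ and the list $\mathcal R$. Hence $p_A(z;-y)$ and $p_{A'}(z;-y)$ have the same law. It remains to pass from the margin $y$ to $-y$.

Put $\varrho=16y/m$. We construct $z^*\ge z$, equal to $z$ outside $A$, with two properties:

- its law is within $C\varrho\sqrt{m\ell}$ of that of $z$;
- with probability at least $1-1/n$, $z_j^*\ge z_j+\varrho$ in at least $7m/8$ cells of $A$.

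If $m<128\ell$, take $z_j^*=z_j+\varrho$ on $A$. The density of $|U_j|$ has bounded variation, so the distance is at most $Cm\varrho\le C\varrho\sqrt{m\ell}$.

Otherwise, put $z_0=1/(64K_0)$, so that $P[|U_j|<z_0]\le1/16$. Define $\psi(v)=\max(-1,\min(1,v/z_0))$ and $\Psi(v)=v+\varrho\psi(v)$, and take $z_j^*=|\Psi(U_j)|$ on $A$. The second property follows from Hoeffding's inequality. With $\phi=\sqrt f$, the Hellinger distance between $\Psi(U_j)$ and $U_j$ equals
$$\big\|(\phi\circ\Psi)\sqrt{\Psi'}-\phi\big\|_{L^2}\le\frac{\varrho}{2z_0}+\int_0^\varrho\|\phi'(\cdot+b\psi)\|_{L^2}\,db\le C\varrho,$$
because each map $v\mapsto v+b\psi(v)$ has slope at least one. The first property now follows from (F1).

On the event in the second property, $\Sigma_{A\setminus R}(z^*-z)\ge\varrho m/8=2y$ whenever $|A\setminus R|\ge m/4$. By (B.2), $p_A(z^*;-y)\le p_A(z;y)+16/n$. Replacing $z^*$ by $z$, then $A$ by $A'$, and then $z$ by $\tilde a$ proves the claim. ∎

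*Proof of Lemma B.2 for moving block permutations.* Let $\mathcal M'$ be the shift by $k$. Exclude the at most $w(2\tau+1)$ values of $k$ for which a treated period lies within $\tau$ of $T-k$. Split $\mathcal M$ into its cells with $t\le T-k$ and those with $t>T-k$. These two parts are more than $\tau$ periods apart. They remain so after the shift, because the first $\tau$ periods are untreated. By stationarity and (F4), the laws of $U_{\mathcal M}$ and $U_{\mathcal M'}$, listed in corresponding order, are within $2Nn^{-10}$.

At most $2w^2(2\tau+1)$ shifts meet $B$. The nonincreasing function
$$\bar p(v)=T^{-1}\#\{R\in\mathcal R:R\cap B=\emptyset,\ \Sigma_R(\tilde a)\ge v\}$$
depends only on $U'$. For every real $y$ it satisfies $0\le p_A(\tilde a;y)-\bar p(\Sigma_A(\tilde a)+y)\le C\tilde\delta$, and likewise for $A'$.

Let $\zeta$ be distributed as $\Sigma_{\mathcal M}(|U|)$ and independent of $U'$. By (F4), we may treat $U_A$ as independent of $U'$ at a cost of $C/n$. Applying Lemma B.3 row by row then shows that the law of $(\Sigma_A(\tilde a),U')$ is within $C(\sqrt m\,\delta^2+1/n)$ of that of $(\zeta,U')$. The same holds for $A'$.

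At least $m/w$ independent rows contribute to $\zeta$, so its density is at most $C/\sqrt m$ by (F2). Since $\bar p$ is monotone,
$$P[\bar p(\zeta+y)\le x]\le P[\bar p(\zeta-y)\le x]+Cy/\sqrt m.$$
Combining these comparisons proves the lemma, and with it Theorem 1. ∎

### B.3 Proof of Lemma 1

Let $W_1,W_2$ be orthonormal bases of $\mathcal A,\mathcal B$, with projectors $P_1,P_2$. Both spaces have dimension at most $r$. Put $W=\operatorname{diag}(W_1,W_2)$ and $P=WW^\top$. Write $\tilde u$ for $u$ with its row and column means removed, and put
$$\mathcal V\theta=\sum_k\theta_kV_k,\qquad\mathcal D(u)=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix},\qquad\mathcal E=\mathcal D(u).$$
For a matrix $Q$ with $N+T$ rows, define
$$\|Q\|_\diamond=\max\Big(\sqrt N\max_{i\le N}\|Q_{i\cdot}\|,\ \sqrt T\max_{t\le T}\|Q_{N+t,\cdot}\|\Big).$$
Then $\|QA\|_\diamond\le\|Q\|_\diamond\|A\|$ and $\|Q\|_F\le\sqrt2\|Q\|_\diamond$. Also, $\|W\|_\diamond\le\sqrt r$ and $\|\mathcal D(V_k)\|_\diamond\le K_0\sqrt{n\ell}$.

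**Lemma B.4 (Good set).** *There is $K\ge1$, depending only on $K_0$ and the shock law, such that $u=U$ satisfies the following with probability at least $1-1/n$.*

- *(G1) $\|u\|\le K\sqrt N$, $\|u\|_\infty\le K\sqrt\ell$, $\|u-\tilde u\|_\infty\le K\sqrt{\ell/T}$ and $\max_k|\langle V_k,u\rangle|\le K\sqrt{n\ell}$.*
- *(G2) $\|(\mathrm{Id}-P_1)ux\|\ge\sqrt N\|x\|/K$ for all $x\in\mathcal B$.*
- *(G3) $\|\mathcal E^kQ\|_\diamond\le K\ell(K\sqrt N)^k\|Q\|_\diamond$ for all $k\ge0$ and all $Q\in\{W\}\cup\{\mathcal D(V_l):l\in I\}$.*

*Proof.* Every linear form $\langle A,U\rangle$ is sub-Gaussian with constant $C\|A\|_F$. Union bounds and the usual net argument give (G1), and also $\|W_1^\top UW_2\|\le C(\sqrt r+\sqrt\ell)$. The rows of $UW_2$ are iid and sub-Gaussian, with covariance bounded below. Its least singular value is therefore at least $c\sqrt N-C(\sqrt r+\sqrt\ell)$ with probability $1-n^{-3}$ (Vershynin, 2018, Theorem 4.6.1). This gives (G2).

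For $k>\ell$, (G3) follows from $\|\mathcal E^kQ\|_\diamond\le\sqrt{2N}\|u\|^k\|Q\|_\diamond$ and $\sqrt{2N}\le2^k$. For $1\le k\le\ell$, there are polynomially many rows to control.

*Iid shocks.* The matrix $\mathcal E$ has the same law as $O\mathcal EO$, where $O$ is diagonal with independent random signs. Row $a$ of $O\mathcal E^kOQ$ is a Rademacher sum of vectors $x_b$, for which $P[\|\sum\pm x_b\|>y(\sum\|x_b\|^2)^{1/2}]\le2e^{-y^2/2}$ (Pinelis, 1994). With probability $1-n^{-10}$, the row therefore has norm at most
$$C\sqrt\ell\,\Big(\sum_b(\mathcal E^k)_{ab}^2\|Q_{b\cdot}\|^2\Big)^{1/2}.$$
For even $k$, only indices $b$ of the same type as $a$ (unit or period) contribute. For odd $k$ and a period $a$, only units contribute. In both cases $\|(\mathcal E^k)_{a\cdot}\|\le\|u\|^k$ suffices, as $T\le N$. For odd $k$ and a unit $a$, use instead $\|(\mathcal E^k)_{a\cdot}\|\le\sqrt T\|u\|_\infty\|u\|^{k-1}$.

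*Gaussian rows.* For a column $q$ of $Q$, the gradient of $F(u)=(\mathcal E^kq)_a$ has norm at most $k\|u\|^{k-1}\|q\|$. We use the Gaussian inequality $\|F-EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ (Pisier, 1986) with $p=10\ell$. We also use $(E\|U\|^b)^{1/b}\le C(\sqrt N+\sqrt b)\le C\sqrt N$ for $1\le b\le10\ell^2$. With probability $1-n^{-3}$, these give, for all $k\le\ell$ and all $Q$,
$$\|(\mathcal E^k-E\mathcal E^k)Q\|_\diamond\le\sqrt\ell\,(C\sqrt N)^k\|Q\|_F.$$

The mean $E\mathcal E^k$ vanishes for odd $k$ and is block diagonal for even $k$. Let $c_b$ be the autocovariances. Let $\bar U$ have iid centered Gaussian rows with the circulant covariance
$$\sum_{b\equiv t-t'\ (\mathrm{mod}\ T)}|c_b|+\mathbf 1\{t=t'\}\sum_b|c_b|.$$
This matrix is positive semidefinite and has bounded norm. By Wick's formula, $|E\mathcal E^k|\le E\mathcal D(\bar U)^k$ entrywise. By cyclic invariance, each diagonal block on the right has constant row sums. Such a sum is an eigenvalue, so it is at most $E\|\bar U\|^k\le(C\sqrt N)^k$. Hence $\|(E\mathcal E^k)Q\|_\diamond\le(C\sqrt N)^k\|Q\|_\diamond$. ∎

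Let $G$ be the set defined by (G1)–(G3), take $\Lambda_0\ge16K^3+20KK_0$, and fix $u\in G$. The rest of the proof is deterministic.

*Step 1: covariates.* First solve (3) with $\beta=\beta^*+\theta$, where $\theta$ is supported on $I$ and $\|\theta\|_1\le1/(8KK_0)$. Then $\|\mathcal V\theta\|\le\sqrt N/(8K)$. Let $L_0$ be $L^*+X(H^*-\hat H)Z$ with its row and column means removed, so that $L_0=P_1L_0P_2$.

After the fixed effects are profiled out, $\hat L$ can be taken to be the singular value soft-thresholding of $L_0+\tilde u-\mathcal V\theta$ at $\lambda_L$. Since $\|\tilde u-\mathcal V\theta\|\le2K\sqrt N\le\lambda_L/2$, Weyl's inequality gives $\operatorname{rank}\hat L\le r$. Thus $E_L=\hat L-L_0$ has rank at most $2r$ and norm at most $2\lambda_L$. The residual is $e-\mathcal V\theta$ with $e=\tilde u-E_L$, and for every $k$,
$$|\langle V_k,e\rangle|\le K\sqrt{n\ell}+4K_0\sqrt N\,r\lambda_L\le\lambda_\beta/4.$$
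Comparing the objective with its value at $\theta=0$ gives $\frac12\|\mathcal V\theta\|_F^2\le\frac54\lambda_\beta\|\theta\|_1$. As $\|\mathcal V\theta\|_F^2\ge n\|\theta\|_1^2/(K_0s)$ and $s^2r\le T$, we obtain
$$\|\theta\|_1\le Cs\lambda_\beta/n\le C\sqrt{r\ell/T}.\tag{B.4}$$
For small $c$, the $l_1$ constraint is therefore inactive. The first-order conditions on $I$ and Assumption 4.2 then give, for $k\notin I$,
$$|\langle V_k,e-\mathcal V\theta\rangle|\le\tfrac14\lambda_\beta+\tfrac12\cdot\tfrac54\lambda_\beta<\lambda_\beta.$$
So the restricted solution solves (3). Fitted values are unique, and hence
$$\Xi(u)=(u-\tilde u)+\mathcal V\theta+E_L.\tag{B.5}$$

*Step 2: singular vectors.* Let $\Phi$ collect orthonormal eigenvectors of $\mathcal D(L_0+\tilde u-\mathcal V\theta)$ whose eigenvalues exceed $\lambda_L$ in modulus. Let $\Omega$ be the diagonal matrix of those eigenvalues. Both may be empty. Then $\mathcal D(\hat L)=\Phi\Omega\Theta\Phi^\top$ with $\Theta$ diagonal and $\|\Theta\|\le1$.

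Put $\mathcal G=\mathcal D(\mathcal V\theta)$. The vectors $(\mathbf 1_N,0)$ and $(0,\mathbf 1_T)$ are orthogonal to $\Phi$ and lie in the range of $P$. The eigenvalue equation therefore yields
$$\Upsilon:=(\mathrm{Id}-P)\Phi\Omega=(\mathrm{Id}-P)(\mathcal E-\mathcal G)\Phi.\tag{B.6}$$
Consequently $\Phi-(\mathcal E-\mathcal G)\Phi\Omega^{-1}=WA_0$ for some $A_0$ with $\|A_0\|\le3/2$. Iterating gives
$$\Phi=\sum_{k\ge0}\mathcal E^k\big(WA_0-\mathcal G\Phi\Omega^{-1}\big)\Omega^{-k}.$$
Put $\rho=\sqrt r\,\ell^2$. By (G3) and (B.4),
$$\|\mathcal E^kW\|_\diamond+\|\mathcal E^k\mathcal G\|_\diamond/\lambda_L\le C\rho(K\sqrt N)^k.$$
Summing the geometric series gives $\|\Phi\|_\diamond\le C\rho$ and $\|\mathcal E\Phi\|_\diamond\le C\rho\sqrt N$. Also, $\|\mathcal G\Phi\|_\diamond\le C\rho\sqrt N$ and $\|P(\mathcal E-\mathcal G)\Phi\|_\diamond\le2K\sqrt{rN}$. Thus
$$\|\Phi\|_\diamond\le C\rho,\qquad\|\Upsilon\|_\diamond\le C\rho\sqrt N.\tag{B.7}$$

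*Step 3: accuracy.* Since $(\mathrm{Id}-P)\mathcal D(L_0)=0$,
$$\mathcal D(E_L)=P\mathcal D(E_L)P+\Upsilon\Theta\Phi^\top+P\Phi\Theta\Upsilon^\top.$$
By (B.7), the entries of the upper right block are at most $(2\lambda_Lr+C\rho^2\sqrt N)/\sqrt n\le C\rho^2/\sqrt T$ in absolute value. Together with (G1), (B.4) and (B.5), this gives $\|\Xi(u)\|_\infty\le Cr\ell^4/\sqrt T$.

*Step 4: two subspaces of small leverage.* Let $\hat W_1,\hat W_2$ hold the left and right singular vectors of $\hat L$, and let $\Omega_+$ be the positive block of $\Omega$. The two blocks of (B.6) give $\|(\mathrm{Id}-P_2)\hat W_2\|\le2K/\Lambda$ and
$$\Upsilon_1:=(\mathrm{Id}-P_1)\hat W_1\Omega_+=(\mathrm{Id}-P_1)(u-\mathcal V\theta)\hat W_2.$$
For a unit vector $x$, (G2) implies
$$\|\Upsilon_1x\|\ge\sqrt N\Big(\frac{1-2K/\Lambda}K-\frac{2K^2}\Lambda-\frac1{8K}\Big)\ge\frac{\sqrt N}{2K}.$$
The rows of $\Upsilon_1$ have norm at most $C\rho$ by (B.7). Hence $\hat{\mathcal A}(u)=\mathcal A\oplus\operatorname{col}\Upsilon_1$ has leverage at most $C\rho^2/N$, and it contains the columns of $\hat L$. Also by (B.7), $\hat{\mathcal B}(u)=\operatorname{span}(\mathbf 1_T)\oplus\operatorname{col}\hat W_2$ has leverage at most $C\rho^2/T$.

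*Step 5: stability.* Let $u,v\in G$ and $\chi=\Xi(u)-\Xi(v)$. By (B.5), $\chi=\mathcal V\vartheta+E_0$ with $\vartheta$ supported on $I$. The matrix $E_0$ is a signed sum of fixed effects, $L_0(u)$, $L_0(v)$, $\hat L(u)$ and $\hat L(v)$. Each summand has its columns in $\hat{\mathcal A}(u)$ or its rows in $\hat{\mathcal B}(v)$.

With $\hat P_1,\hat P_2$ the projectors on these two spaces, $E_0=\hat P_1E_0+(\mathrm{Id}-\hat P_1)E_0\hat P_2$. Therefore $\operatorname{rank}E_0\le4r$ and $\|E_0\|_\infty\le C\rho T^{-1/2}\|E_0\|_F$. By Assumption 4.2, $\|\mathcal V\vartheta\|_\infty\le C\sqrt{s\ell/n}\,\|\mathcal V\vartheta\|_F$ and
$$|\langle\mathcal V\vartheta,E_0\rangle|\le2\sqrt r\,\|\mathcal V\vartheta\|\,\|E_0\|_F\le C\sqrt{rs/T}\,\|\mathcal V\vartheta\|_F\|E_0\|_F.$$
Since $rs/T\le\sqrt{r/T}\le\sqrt c$, the last coefficient is at most $1/2$ for small $c$. So $\|\mathcal V\vartheta\|_F^2+\|E_0\|_F^2\le2\|\chi\|_F^2$, and thus $\|\chi\|_\infty^2\le C\rho^2T^{-1}\|\chi\|_F^2$.

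The fitted matrix in (3) is the proximal map of a convex function, evaluated at $Y$. Such maps are firmly nonexpansive, so
$$\|\chi\|_F^2\le\langle\chi,u-v\rangle\le2K\sqrt\ell\,d(u,v)\,\|\chi\|_\infty.$$
The last two bounds give $\|\chi\|_\infty\le Cr\ell^5T^{-1}d(u,v)$. ∎

### B.4 Proof of Theorem 2

Part (a) is trivial if $r\ell>cT$. Otherwise it follows by inserting Lemma 1 into Theorem 1. For part (b), we place the treated cells on weak factors that the penalty removes.

*Step 1: design.* There are no covariates. Let $q\in[\ell^3,2\ell^3)$ be a power of two, and let $\mathsf H$ be a $q\times q$ Hadamard matrix. For small $c$, the condition on $m$ forces $T\ge4q$ and $n\ge1/c$. Take sign vectors $x_1,x_2$ with zero sums and lengths $2\lfloor N/4q\rfloor$ and $2\lfloor T/4q\rfloor$. Put $\mu^2=q/T$, and let $L^*=\mu\,\mathsf H\otimes x_1x_2^\top$, padded with zeros.

This matrix has zero row and column sums and norm at most $\sqrt N/2$. It satisfies Assumption 4 with $r=4q+1$. Its support $\mathcal S$ has between $n/16$ and $n/4$ cells. Choose any $\mathcal M\subset\mathcal S$ of size $m$, and put $\varepsilon=\sqrt m\,\mu^2\le2\sqrt c$.

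On the set (G1), $\hat L=0$ and $\Xi(u)=u-\tilde u-L^*$. Extend $\Xi$ from this set as in Section B.2, at a cost of $1/n$. Then $\|\Xi+L^*\|_\infty$ and $\omega$ are at most $C\sqrt{\ell/T}\le C\mu/\ell$. Also, $\delta\le C\mu$ and $h\le C\sqrt\ell/T$. Lemma B.1 therefore holds with $\eta\le Cm\mu^2\ell^{-1/2}$.

*Step 2: one placebo set.* Fix $\mathcal M'$ with $k=|\mathcal M\setminus\mathcal M'|\ge m/4$, and put $\zeta=\Sigma_{\mathcal M}(\tilde a)-\Sigma_{\mathcal M'}(\tilde a)$. Given $U'$, the $2k$ variables $z_j=\tilde a_j$ entering $\zeta$ are independent and distributed as $|N(b_j,1)|$, where $b=-\Xi(U')$. By Lemma B.1 and (F2),
$$P[\Sigma_{\mathcal M'}(a)\ge\Sigma_{\mathcal M}(a)]\le P[\zeta\le0]+C\varepsilon\ell^{-1/2}+Cn^{-3}.\tag{B.8}$$

Let $E_\circ$ denote expectation when the $z_j$ are iid half-normal. The likelihood ratio with respect to this law is $\mathcal L=\prod_je^{-b_j^2/2}\cosh(b_jz_j)$. Put $\mathcal L_1=\frac12\sum_jb_j^2(z_j^2-1)$ and $y=\frac12\sum_jb_j^4\le C\varepsilon^2\le1$. Direct integration gives $E_\circ\mathcal L^2=\prod_j\cosh b_j^2\le e^y$ and $E_\circ[\mathcal L\mathcal L_1]=E_\circ\mathcal L_1^2=y$. Hence $E_\circ(\mathcal L-1-\mathcal L_1)^2\le e^y-1-y\le y^2$. By symmetry,
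$$P[\zeta>0\mid U']=\frac12+\kappa\Big(\sum_{\mathcal M\setminus\mathcal M'}b_j^2-\sum_{\mathcal M'\setminus\mathcal M}b_j^2\Big)+O(\varepsilon^2).\tag{B.9}$$
Here $8\kappa=E_\circ[(z^2-z'^2)\operatorname{sgn}\zeta]$, where $z$ and $z'$ are one variable from the first and the second sum, respectively.

We claim that $\kappa\asymp k^{-1/2}$. Summing over $k$ disjoint pairs and applying Cauchy–Schwarz gives $8\kappa\le2/\sqrt k$. For the lower bound, put $v=z-z'$. The quantity
$$E_\circ[v\operatorname{sgn}\zeta\mid z,z']=|v|\,P_\circ\big[|\zeta-v|<|v|\ \big|\ v\big]$$
is a nonnegative, nondecreasing function of $|v|$. Since $z+z'\ge|v|$, Chebyshev's association inequality yields
$$8\kappa\ge E_\circ|v|\cdot E_\circ[v\operatorname{sgn}\zeta]=E_\circ|v|\cdot E_\circ|\zeta|/k.$$
Finally, $E_\circ|\zeta|\ge(E_\circ\zeta^2)^{3/2}/(E_\circ\zeta^4)^{1/2}$, which is of order $\sqrt k$. This proves the claim.

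*Step 3: averaging.* The bracket in (B.9) equals $|\mathcal M'\setminus\mathcal S|\,\mu^2+O(m\mu^2/\ell)$. The average of $|\mathcal M'\setminus\mathcal S|$ over $\mathcal M'$ is at least $3m/4$. Averaging (B.8) and using (B.2) therefore gives
$$E\hat p\le\tfrac12-c_1\varepsilon+C\big(\varepsilon\ell^{-1/2}+\varepsilon^2+1/n\big)$$
with an absolute constant $c_1>0$. We have $1/n\le\varepsilon/\ell^3$, $\varepsilon\le2\sqrt c$ and $n\ge1/c$. For small $c$, the right side is thus at most $\frac12-c_1\varepsilon/2$. Identity (4) completes the proof. ∎

### B.5 Proof of Theorem 3

Put $z=|U|$ and $g=|\hat U|-z$, and work on the event in the hypothesis. Then $|\Sigma_{\mathcal M}(g)|\le m\delta$. For uniform $R\in\mathcal R$, the sum $\Sigma_R(g)$ has mean at most $m\delta$ in modulus and variance at most $m\delta^2$. Fix $y>0$, and put $\eta=2m\delta+y$ and $\varepsilon=m\delta^2/y^2$. Let $Q$ be the largest fraction of the sums $\Sigma_R(z)$ that lie in one closed interval of length $\eta$. Chebyshev's inequality gives
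$$p_{\mathcal M}(z)-Q-\varepsilon\le\hat p\le p_{\mathcal M}^-(z)+Q+\varepsilon.$$
Since $Q$ is a symmetric function of iid shocks, the law of $(p_A(z),p_A^-(z),Q)$ is the same for all $A\in\mathcal R$. Averaging over $A$ and applying (B.1) yields
$$|P[\hat p\le\alpha]-\alpha|\le\gamma+\varepsilon+EQ.$$

To bound $EQ$, draw $k=\lfloor n/m\rfloor$ disjoint $m$-sets uniformly at random. By Jensen's inequality, $EQ$ is at most the expected largest fraction of $k$ iid copies of $mS(U)$ in one interval of length $\eta$. Each such interval has probability at most $q=\max(D\eta/m,1/k)$, and we may assume $q\le1$.

Partition the line into at most $k$ intervals of probability $q$, the last possibly smaller. Up to a null set, two of them cover any interval of length $\eta$. The count $B_i$ in each satisfies $Ee^{B_i}\le e^{2kq}$, so $E\max_iB_i\le\log k+2kq$. Hence
$$EQ\le4q+\frac{2\log k}k\le8D\delta+\frac{4Dy}m+C\,\frac mn\log\frac{en}m.$$
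Choosing $y^3=m^2\delta^2/D$, or letting $y\downarrow0$ if $\delta=0$, completes the proof. ∎
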